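# High dimension low sample size accuracy of spherical PCA: a one-observation law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spherical principal component analysis is known to be consistent for high dimension, low sample size data with a dominant spike. We ask how much it gains from additional observations. Over a long range of sample sizes it gains nothing: its first direction has the same asymptotic distribution as the direction of a single observation. This remains true after mean centering and after passing to pairwise differences. For a spike of size $d^\alpha$, improvement begins only at sample sizes of order $d^{(\alpha-1)/2}$, and we find the limit law on both sides of this threshold and at it. Centering at the $L_1$ median preserves the rate, but for every fixed sample size above two it makes large errors more likely than with one observation. In a multi-spike model, the $l$th direction is worth $O(l)$ observations. A reweighting that uses only the projected data recovers the accuracy of conventional PCA, even in the presence of outliers.

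**Keywords and phrases:** Cauchy distribution, effective sample size, $L_1$ median, spherical PCA, spike model.

**Contents**

1. Introduction
2. Gaussian model and the one-observation law
3. Impact of $L_1$ centering
4. Reweighting and outliers
5. Multi-spike model
6. Discussion

## 1. Introduction

Spherical principal component analysis (SPCA), due to Locantore et al. [1] and Marden [2], rescales each centered observation to unit length before computing eigenvectors. Zhou and Marron [3] studied it in the high dimension, low sample size (HDLSS) limit, where the dimension $d$ grows and the sample size $n$ is fixed. For a spike $d^\alpha$ with $\alpha>1$, they showed that the first spherical direction is consistent, as the conventional one is (Jung and Marron [4]), and that it withstands a Gaussian outlier.

When $\alpha>1$, however, the line through any one observation is already consistent. This raises a question that consistency cannot answer: *how many observations is SPCA worth?*

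The closest earlier work is that of Magyar and Tyler [5]. They fixed the distribution, let $n\to\infty$, and computed the efficiency of SPCA. It tends to zero as the first eigenvalue becomes dominant. That order of limits corresponds to the last of the three regimes in Theorem 2.2 below and does not detect the other two. In high dimension, Han and Liu [6] gave upper bounds for SPCA on pairwise differences, and Cen, Yan and Cho [7] for a family of estimators containing SPCA. For a dominant spike these bounds are of order $n^{-1/2}$ or larger, so they do not tend to zero when $n$ is fixed.

Centering is a second issue. Zhou and Marron took the center as known. They conjectured that estimating it by the $L_1$ median has a negligible effect, and mentioned pairwise differences as an alternative. For a fixed symmetric distribution and $n\to\infty$, negligibility was proved under an inverse moment condition by Dürre, Vogel and Tyler [8].

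Our first theorem uses a Cauchy identity of Pitman and Williams [9]. Its application to dependent ratios through a common rotation is due to Pillai and Meng [10] and Pillai [11], and Liu [12] gave a form on the sphere. The first step of the proof of Theorem 2.1 is their argument. Its consequence for SPCA appears not to have been noticed.

The contributions of this paper are the following.

- Theorem 2.1 shows, with a finite sample bound, that a broad class of spherical methods is distributed like one observation.
- Theorem 2.2 gives the exact asymptotic error of SPCA for every growth rate of $n$.
- Theorems 3.1 and 3.2 answer the centering conjecture for uncontaminated data with $\alpha>1$. It holds for consistency and for the rate, and fails for the limit law at every fixed $n\ge3$.
- Theorem 4.1 shows that the lost accuracy can be recovered robustly from the projected data.
- Theorem 5.1 treats later components.

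### 1.1. Notation

Unless stated otherwise, the columns of $A=[X_1,\dots,X_n]$ are independent $N_d(0,\Sigma)$ vectors. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $\to^p$ and $\to^L$ for convergence in probability and in law, and $=^L$ for equality in law. The relation $U\asymp_p V$ means that $U/V$ and $V/U$ are both $O_p(1)$. Limits are taken as $d\to\infty$.

The *slope* of $x=(x_1,x_\perp)\in\mathbb R\times\mathbb R^{d-1}$ is $t(x)=x_\perp/x_1$. It determines the line through $x$. If $\theta(x)\in[0,\pi/2]$ is the angle between this line and the first axis, then $\|t(x)\|=\tan\theta(x)$.

### 1.2. Spiked covariance model

Choose coordinates so that $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The population eigenvectors $\mu_l$ are then the coordinate vectors. Put

$$\varepsilon_l^2=\frac{\lambda_{l+1}+\dots+\lambda_d}{\lambda_l},\qquad \varepsilon=\varepsilon_1 .$$

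We can write $X_j=\sqrt{\lambda_1}\,(Z_j,\varepsilon\xi_j)$. Here the scores $Z_j\sim N(0,1)$ and the vectors $\xi_j\sim N_{d-1}(0,\Gamma)$ are independent, and $\mathrm{tr}\,\Gamma=1$.

The *single spike model* is $\Sigma=\mathrm{diag}(d^\alpha,1,\dots,1)$ with $\alpha>1$. In this model

$$\varepsilon\sim d^{-(\alpha-1)/2},\qquad \Gamma=I/(d-1),\qquad \|\xi_1\|\to^p1 .$$

### 1.3. Spherical PCA

Given nonzero vectors $Y_1,\dots,Y_N$ and weights $w_a\ge0$ with sum one, let $\widehat\mu_1$ be a leading unit eigenvector of

$$S=\sum_{a=1}^N w_a\frac{Y_aY_a^T}{\|Y_a\|^2}=\begin{pmatrix}1-\tau&b^T\\ b&B\end{pmatrix}.\tag{1.1}$$

SPCA with known center, as in [3], takes $Y_j=X_j$ and equal weights. With an estimated center $\widehat c$, it takes the nonzero vectors among the $X_j-\widehat c$.

We will repeatedly use the bound

$$\|t(\widehat\mu_1)-b\|\le4\tau\|b\|\qquad\text{if }\tau\le1/4.\tag{1.2}$$

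To prove it, note that the top eigenvalue $s$ of $S$ lies in $[1-\tau,1]$, and that $B$ is nonnegative definite with trace $\tau$. The spectrum of $sI-B$ therefore lies in $[1-2\tau,1]$. The eigenvector equation gives $t(\widehat\mu_1)=(sI-B)^{-1}b$, and (1.2) follows.

### 1.4. Effective sample size

In the single spike model, define the *effective sample size* of an estimated direction $u$ by

$$n_{\rm eff}(u)=\varepsilon^2/\tan^2\theta(u).$$

Conventional PCA explains the name. It is the case $Y_j=X_j$, $w_j\propto\|X_j\|^2$ of (1.1), for which $\tau=O_p(\varepsilon^2)$. By (1.2), its slope is

$$\varepsilon\,\frac{\sum_jZ_j\xi_j}{\sum_jZ_j^2}\tag{1.3}$$

up to a relative error $o_p(1)$. Its effective sample size is thus $(1+o_p(1))\sum_j Z_j^2$, which is asymptotically $\chi^2_n$. The same variable governs PCA at $\alpha=1$ (Jung, Sen and Marron [13]). For a single observation, $n_{\rm eff}(X_1)\to^L\chi_1^2$.

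## 2. Gaussian model and the one-observation law

Call a random family $(w_a,Y_a)_{a\le N}$ *elliptically invariant* if, for every orthogonal matrix $O$,

$$(w_a,\,O\Sigma^{-1/2}Y_a)_{a\le N}=^L(w_a,\,\Sigma^{-1/2}Y_a)_{a\le N}.$$

No independence is required. The condition holds for:

- the observations with known center, where $N=n$;
- the observations centered at their mean, or at any affine equivariant center that avoids the data points;
- the pairwise differences, where $N=\binom n2$ and $S$ is the multivariate Kendall's tau matrix.

In each case the weights may be arbitrary affine invariant functions of the data, and the Gaussian law may be replaced by any elliptical density with center zero and shape $\Sigma$.

**Theorem 2.1.** *Let $d\ge2$, $N\geq 1$ and $\Sigma$ be arbitrary, let $X\sim N_d(0,\Sigma)$, and compute $\widehat\mu_1$ from an elliptically invariant family. Then*

- *there is a random vector $T=^Lt(X)$ such that, for $0<\delta\le1$,*
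$$P\big(\|t(\widehat\mu_1)-T\|>\delta\varepsilon\big)\le3(N\varepsilon)^{2/3}\delta^{-1/3};$$
- *the angles satisfy*
$$\sup_x\big|P(\theta(\widehat\mu_1)\le x)-P(\theta(X)\le x)\big|\le5\sqrt{N\varepsilon}.$$

In the setting of [3], with $n$ fixed and $\alpha>1$, all of these methods therefore have $n_{\rm eff}\to^L\chi^2_1$, whatever the value of $n$.

*Proof.* We may assume $N\varepsilon\le1$. Let $T=\sum_aw_at(Y_a)$ and $G_a=\Sigma^{-1/2}Y_a$, so that $t(Y_a)=\varepsilon\Gamma^{1/2}t(G_a)$. By invariance, the direction of each $G_a$ is uniform and independent of the weights. In particular all the slopes exist almost surely.

*The law of $T$.* The Pitman–Williams identity, as stated in [10, Lemma 3.1], is the following. If $\Theta$ is uniform on $(-\pi,\pi]$, then $\sum_aw_a\tan(\Theta+\varphi_a)$ is standard Cauchy for all fixed real $\varphi_a$ and all fixed nonnegative $w_a$ with sum one.

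Fix a unit vector $v\in\mathbb R^{d-1}$. Rotate all the $G_a$ through one independent uniform angle $\Theta$ in the plane spanned by $\mu_1$ and $(0,v)$. This preserves the joint law of the family. It turns $v^T\sum_aw_at(G_a)$ into $\sum_aw_a\tan(\Theta+\varphi_a)$, with $(w_a,\varphi_a)_a$ independent of $\Theta$. So every unit projection of $\sum_aw_at(G_a)$ is standard Cauchy. The same is true of the slope of a standard Gaussian vector, and the Cramér–Wold theorem gives $T=^Lt(X)$.

*The remainder.* Put $r_a=\|t(Y_a)\|$ and $R=\sum_aw_ar_a^3$. In (1.1),

$$b=\sum_a\frac{w_at(Y_a)}{1+r_a^2},\qquad \tau=\sum_a\frac{w_ar_a^2}{1+r_a^2}.$$

Hence $\|b-T\|\le R$, and Jensen's inequality gives $\tau\le R^{2/3}$ and $\|b\|\le R^{1/3}$. By (1.2), $\|t(\widehat\mu_1)-T\|\le5R$ whenever $R\le1/8$.

Conditionally on the weights,

$$P(r_a>x\mid w)=P(|Z_1|<\varepsilon\|\xi_1\|/x)\le\varepsilon/x.$$

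Integrating, $E[\min(w_ar_a^3,y)\mid w]\le\frac32\varepsilon w_a^{1/3}y^{2/3}$. Since $\sum_aw_a^{1/3}\le N^{2/3}$,

$$P(R>y)\le y^{-1}\sum_aE\min(w_ar_a^3,y)\le\tfrac32\,\varepsilon N^{2/3}y^{-1/3}.$$

Taking $y=\delta\varepsilon/8$ proves the first assertion.

*The angles.* The variable $\|T\|/\varepsilon=^L\|\xi_1\|/|Z_1|$ has density $2x^{-2}E[\|\xi_1\|\phi(\|\xi_1\|/x)]$. As $2u\phi(u)\le e^{-u^2/4}$ and $\mathrm{tr}\,\Gamma=1$, this density is at most

$$x^{-1}Ee^{-\|\xi_1\|^2/(4x^2)}=x^{-1}\det\Big(I+\frac{\Gamma}{2x^2}\Big)^{-1/2}\le\sqrt2 .$$

The two distribution functions therefore differ by at most $\sqrt2\,\delta+3(N\varepsilon)^{2/3}\delta^{-1/3}$. Take $\delta=\sqrt{N\varepsilon}$. □

The next theorem shows that $n\varepsilon\to0$ is exactly the range in which SPCA does not improve, and describes what happens beyond it.

**Theorem 2.2.** *Consider SPCA with known center in the single spike model. Let $n=n(d)$ satisfy $n\varepsilon\to c\in[0,\infty]$, and put $\psi(x)=x^2/(1+x^2)^2$.*

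- *If $c=0$, then $n_{\rm eff}(\widehat\mu_1)\to^L\chi_1^2$.*
- *If $0<c<\infty$, then $n_{\rm eff}(\widehat\mu_1)\to^Lc^2\big/\sum_{x\in\Pi}\psi(x)$, where $\Pi$ is a Poisson process on $\mathbb R$ of intensity $c/\sqrt{2\pi}$.*
- *If $c=\infty$, then $n_{\rm eff}(\widehat\mu_1)/(n\varepsilon)\to^p\sqrt{8/\pi}$.*

For example, when $\alpha\ge3$, every sample of size $n=o(d)$ is worth one observation.

*Proof.* The first case follows from Theorem 2.1. For the others, put $x_j=Z_j/(\varepsilon\|\xi_j\|)$. Then

$$b=\frac1n\sum_j\frac{x_j}{1+x_j^2}\,\frac{\xi_j}{\|\xi_j\|},\qquad\tau=\frac1n\sum_j\frac1{1+x_j^2}.$$

The density of $x_j$ is $\varepsilon f_d$, where $f_d(x)=E[\|\xi_1\|\phi(\varepsilon\|\xi_1\|x)]$. We have $f_d\le\phi(0)$ and $f_d\to\phi(0)$ pointwise. In particular $E\tau=O(\varepsilon)$.

The vectors $\xi_j/\|\xi_j\|$ are uniform on the sphere and independent of the $x_j$. Given the $x_j$, the variable $n^2\|b\|^2$ has mean $\Psi=\sum_j\psi(x_j)$ and variance at most $2\Psi^2/(d-1)$. By (1.2),

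$$n_{\rm eff}(\widehat\mu_1)=(1+o_p(1))\,(n\varepsilon)^2/\Psi .$$

For $0<c<\infty$ and $s>0$, dominated convergence gives

$$Ee^{-s\Psi}=\Big(1-\varepsilon\int(1-e^{-s\psi})f_d\Big)^n\to\exp\Big(-c\,\phi(0)\int(1-e^{-s\psi})\Big).$$

This is the Laplace transform of $\sum_{x\in\Pi}\psi(x)$.

For $c=\infty$, we have $E\Psi/(n\varepsilon)\to\phi(0)\int\psi=\sqrt{\pi/8}$ and $\mathrm{Var}\,\Psi=O(n\varepsilon)$. Chebyshev's inequality completes the proof. □

## 3. Impact of $L_1$ centering

The procedure of [1] centers at the $L_1$ median $\widehat c$, the minimizer of $\sum_j\|X_j-c\|$. This center is not affine equivariant, so Theorem 2.1 does not apply. Throughout this section we assume the single spike model and $3\le n=o(d)$. The median is then almost surely unique.

We first derive a formula used in both theorems of the section. Divide the data by $\sqrt{\lambda_1}$ and relabel them so that $Z_1<\dots<Z_n$. The matrix $\Xi=[\xi_1,\dots,\xi_n]$ remains Gaussian and independent of the scores. With probability at least $1-2e^{-x^2/2}$, its singular values lie within $(\sqrt n+x)/\sqrt{d-1}$ of one [14, Theorem II.13]. Hence

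$$\|\Xi v\|=(1+o_p(1))\|v\|\quad\text{uniformly in }v\in\mathbb R^n.\tag{3.1}$$

The median lies in the convex hull of the data, so $\widehat c=(z,\varepsilon\Xi p)$ for a probability vector $p$. With $e_j$ the coordinate vectors of $\mathbb R^n$, put

$$\rho_j=\|\Xi(e_j-p)\|,\quad R_j=\sqrt{(Z_j-z)^2+\varepsilon^2\rho_j^2},\quad u_j=\frac{Z_j-z}{R_j},\quad a_j=\frac{u_j}{R_j}.$$

Set $u_j=a_j=0$ if $R_j=0$. The optimality condition for $\widehat c$ takes one of two forms.

- If $\widehat c$ is not a data point, the unit vectors $(X_j-\widehat c)/R_j$ sum to zero. Then $\sum_j u_j=0$ and $p_j\propto1/R_j$.
- If $\widehat c=X_k$, then $p=e_k$. This occurs exactly when the unit vectors from $X_k$ toward the other observations have a sum of norm at most one.

In both cases $|\sum_j u_j|\le1$. By (3.1) we may assume $\|e_j-p\|/2\le\rho_j\le2$ for all $j$, so that

$$1-|u_j|\le1-u_j^2\le\min\{1,\,4\varepsilon^2/(Z_j-z)^2\}.\tag{3.2}$$

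Let $N\in\{n-1,n\}$ be the number of nonzero $R_j$. In (1.1) we have $b=\varepsilon\Xi q/N$, where

$$q=a-\Big(\sum_ja_j\Big)p .$$

Thus, provided $\tau\to^p0$,

$$\tan\theta(\widehat\mu_1)/\varepsilon=(1+o_p(1))\,\|q\|/N.\tag{3.3}$$

**Theorem 3.1.** *Fix $n\ge3$, and let $k=\lfloor n/2\rfloor$. Let $\phi_k=E\phi(M)$, where $M$ is the median of $2k-1$ independent standard normal variables. For SPCA centered at the $L_1$ median,*

- *$\tan\theta(\widehat\mu_1)/\varepsilon\to^LV_n$, where $0<V_n<\infty$ almost surely;*
- *with $Z\sim N(0,1)$,*
$$\lim_{x\to\infty}\frac{P(V_n>x)}{P(1/|Z|>x)}=\kappa_n:=\begin{cases}2\sqrt\pi\,\phi_k,&n\text{ even},\\[2pt]2\sqrt\pi\,\phi_k\,\dfrac n{n-1},&n\text{ odd};\end{cases}$$
- *$\kappa_n>1$ for every $n\ge3$, with $\kappa_3=3/2$ and $\kappa_n\to\sqrt2$ as $n\to\infty$.*

Here $1/|Z|$ is the limit both for a single observation and for SPCA with known center. Estimating the center therefore changes the limit law and makes its tail heavier.

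*Proof.* We identify the limit conditionally on the scores, and then compute its tail.

*Odd $n$.* The unit vectors from $X_{k+1}$ toward the other observations approach $\mu_1$ or $-\mu_1$, with $k$ of each sign. Their sum tends to zero, so $\widehat c=X_{k+1}$ with probability tending to one. Then $\tau\to^p0$, and (3.3) gives the limit

$$V_n=\frac1{n-1}\Big\|\sum_{j\ne k+1}\frac{e_j-e_{k+1}}{Z_j-Z_{k+1}}\Big\|.\tag{3.4}$$

*Even $n$.* The function $\ell(z)=\sum_j|Z_j-z|$ attains its minimum $\ell_0$ exactly on $I=[Z_k,Z_{k+1}]$. Regard $z\in[Z_1,Z_n]$ and the probability vector $p$ as free variables. The median minimizes

$$F_d(z,p)=\frac2{\varepsilon^2}\Big(\sum_jR_j-\ell_0\Big)=\frac{2(\ell(z)-\ell_0)}{\varepsilon^2}+\sum_j\frac{2\rho_j^2}{R_j+|Z_j-z|},$$

with the convention $0/0=0$. Define

$$F(z,p)=\sum_j\frac{\|e_j-p\|^2}{|Z_j-z|}\quad\text{for }z\in I,$$

and $F=\infty$ otherwise. Passing to subsequences, we may suppose $\Xi^T\Xi$ converges almost surely to the identity. Then $F_d\to F$ pointwise when $z$ is interior to $I$. Also $\liminf F_d(z_d,p_d)\ge F(z,p)$ whenever $(z_d,p_d)\to(z,p)$. By compactness, the minimizers of $F_d$ converge provided that $F$ has a unique minimizer and its first coordinate is interior to $I$.

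To check this, put $h_j=1/|Z_j-z|$. For interior $z$, the unique best $p$ is proportional to $(h_j)$, and

$$H(z):=\min_pF(z,p)=\sum_jh_j-\frac{\sum_jh_j^2}{\sum_jh_j}.$$

The formula extends continuously to the endpoint values. For example, $H(Z_k)=F(Z_k,e_k)=2\sum_{j\ne k}h_j$. Each term of $F$ is a quadratic-over-linear function, so $F$ and $H$ are convex. Differentiation gives

$$H'(Z_k+)=\sum_{j>k}h_j^2-3\sum_{j<k}h_j^2-\Big(\sum_{j\ne k}h_j\Big)^2<0,$$

and symmetrically $H'(Z_{k+1}-)>0$. Since $H$ is convex, analytic inside $I$ and nonconstant, it has a unique minimizer, which is interior.

Evaluate the $h_j$ at this minimizer, and put $h_-=\sum_{j\le k}h_j$ and $h_+=\sum_{j>k}h_j$. Then $\tau\to^p0$, and (3.3) gives the limit $V_n=\|q^*\|/n$, where

$$q_j^*=-\frac{2h_jh_+}{h_-+h_+}\quad(j\le k),\qquad q_j^*=\frac{2h_jh_-}{h_-+h_+}\quad(j>k).\tag{3.5}$$

*The tail.* Any two of the gaps $g_i=Z_{i+1}-Z_i$ have a bounded joint density. Outside an event of probability $O(x^{-4/3})$, at most one gap is therefore smaller than $x^{-2/3}$. We work outside this event.

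For odd $n$, formula (3.4) gives

$$V_n=\frac{\sqrt2}{(n-1)\min(g_k,g_{k+1})}+O(x^{2/3}).\tag{3.6}$$

For even $n$, the numbers $|q_j^*|$ in each half of (3.5) sum to $G=2h_-h_+/(h_-+h_+)$. We have $G\le2\min(h_-,h_+)\le2n/g_k$ and $|q_j^*|\le2h_j$. We claim that

$$V_n=\frac{2\sqrt2}{ng_k}+O(x^{2/3}).\tag{3.7}$$

If $g_k\ge x^{-2/3}$, both sides are $O(x^{2/3})$. Otherwise $h_j=O(x^{2/3})$ for $j\ne k,k+1$. The map $(s,t)\mapsto st/(s+t)$ is Lipschitz on $(0,\infty)^2$, and $h_kh_{k+1}/(h_k+h_{k+1})=1/g_k$. Hence $G$, $|q_k^*|$ and $|q_{k+1}^*|$ all equal $2/g_k+O(x^{2/3})$, which proves (3.7).

The density of $g_k$ is continuous on $[0,\infty)$, and its value at zero is

$$\frac{n!}{(k-1)!\,(n-k-1)!}\int\Phi^{k-1}(1-\Phi)^{n-k-1}\phi^2=n\phi_k .$$

For odd $n$ this equality uses the symmetry of $\phi$, and $g_{k+1}$ has the same density. By (3.6) and (3.7), $xP(V_n>x)$ tends to $2\sqrt2\,\phi_k$ for even $n$, and to $2\sqrt2\,\phi_k\,n/(n-1)$ for odd $n$. Since $xP(1/|Z|>x)\to\sqrt{2/\pi}$, the formula for $\kappa_n$ follows.

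Finally, $\phi_1=1/(2\sqrt\pi)$. Increasing $k$ by one multiplies the density of $M$ by a constant times $\Phi(1-\Phi)$. This factor and $\phi$ are both strictly decreasing functions of the absolute value of their argument, so $\phi_k$ is strictly increasing. Its limit is $\phi(0)$. This gives the last assertion. □

Although the limit law changes, the rate found in Theorem 2.2 does not. For large samples the constant is also unchanged.

**Theorem 3.2.** *Let $3\le n=n(d)=o(d)$. For SPCA centered at the $L_1$ median,*

- *$n_{\rm eff}(\widehat\mu_1)\asymp_p1+n\varepsilon$;*
- *if $n\varepsilon\to\infty$, then $n_{\rm eff}(\widehat\mu_1)/(n\varepsilon)\to^p\sqrt{8/\pi}$.*

*Proof.* By Theorem 3.1 and a subsequence argument, we may assume that $n\to\infty$ and that $\nu=1+n\varepsilon$ either is bounded or tends to infinity. Note that $\nu=o(n)$.

*Step 1: spacings.* Let $m=\lceil n/2\rceil$ and $D_i=Z_{m+i}-Z_m$ for $1-m\le i\le n-m$. We need three facts.

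(i) $\max_{i\ne0}|i|/(n|D_i|)=O_p(1)$.

(ii) For fixed $i$, $n(D_{i+1}-D_i)\asymp_p1$. If $|i|\to\infty$ and $i=o(n)$, then $nD_i/i\to^p\sqrt{2\pi}$.

(iii) $\sup_{L\ge0}\big|\sum_{|i|>L}1/D_i\big|=O_p(n)$.

Represent uniform order statistics by sums of exponential variables. Then $\Phi(Z_{m+i})-\Phi(Z_m)=W_i/E_n$, where $E_n/n\to^p1$ and $(W_i)_{i\in\mathbb Z}$ is a two-sided random walk with standard exponential steps and $W_0=0$. Also $Z_m\to^p0$. Facts (i) and (ii) follow from the strong law and the mean value theorem.

For (iii), when $|Z_m|\le1$ the difference

$$\frac1{D_i}-\frac{\phi(Z_m)}{\Phi(Z_{m+i})-\Phi(Z_m)}$$

is bounded by an absolute constant. This follows from Taylor's formula if $|D_i|\le1$, and otherwise both terms are bounded. By the law of the iterated logarithm, $\sum_{i\ne0}|1/W_i-1/i|<\infty$ almost surely. The range of $i$ is symmetric up to one term, so $|\sum_{|i|>L}1/i|\le1$. This proves (iii).

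*Step 2: locating the median.* By (i),

$$\Delta:=\sum_i\min(1,4\varepsilon^2/D_i^2)=O_p(\nu).$$

Suppose $z\ge Z_m$, and let $J$ be the number of scores in $(Z_m,z]$. Use (3.2) for $j\le m$, the bound $u_j\le0$ for the next $J$ indices, and $u_j\le1$ for the rest. This gives

$$-1\le\sum_ju_j\le-m+\Delta+(n-m-J).$$

Thus $J\le1+\Delta$. The case $z<Z_m$ is symmetric. By (ii), $|z-Z_m|=O_p(\nu/n)$.

For a large constant $K$, we may therefore work on an event of probability arbitrarily close to one on which $|z-Z_m|\le K\nu/n$ and $|D_i|\ge|i|/(Kn)$ for all $i$. With $L=2K^2\nu$,

$$|Z_{m+i}-z|\ge|D_i|/2\ge|i|/(2Kn)\qquad\text{for }|i|>L.\tag{3.8}$$

Together with (3.2), this gives $\tau=O(\nu/n)\to0$, so (3.3) applies.

Since $a_j=u_j^2/(Z_j-z)$, for $|i|>L$ we also have

$$\Big|a_{m+i}-\frac1{D_i}\Big|\le\frac{32\varepsilon^2}{|D_i|^3}+\frac{2K\nu}{nD_i^2}.$$

These errors sum to $O(n)$. By (iii),

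$$\sum_{|j-m|>L}a_j=O_p(n).\tag{3.9}$$

*Step 3: bounded $\nu$.* Here $L$ is bounded, and we must show $\|q\|\asymp_pn$. Let $Z_k$ be the score nearest to $z$. By (3.8), $|k-m|\le L$. For $j\ne k$ we have $|Z_j-z|\ge|Z_j-Z_k|/2$. Thus (ii) and (3.8) give

$$\sum_{j\ne k}(Z_j-z)^{-2}=O_p(n^2).\tag{3.10}$$

Write

$$q=\sum_{j\ne k}a_je_j-\Big(\sum_{j\ne k}a_j\Big)p+a_k(e_k-p).$$

The first two terms have norm $O_p(n)$, by (3.9) and (3.10). The third vanishes if $\widehat c$ is a data point. Otherwise its norm is at most

$$2|a_k|\rho_k=2|u_k|\sqrt{1-u_k^2}\,\big/\,\varepsilon.$$

In that case $u_k=-\sum_{j\ne k}u_j$, which is within $O_p(n^2\varepsilon^2)$ of an integer by (3.2) and (3.10). Since $u^2(1-u^2)\le2\,\mathrm{dist}(u,\mathbb Z)$ on $[-1,1]$, the third term is also $O_p(n)$.

For the lower bound, choose a fixed $i>L$ with $i/(2Kn)\ge4\varepsilon$. By (3.2) and (3.8), $u_{m+i}\ge3/4$ and $u_{m-i}\le-3/4$. By (ii), $R_{m\pm i}=O_p(1/n)$. At these two indices $q_j=(u_j-\bar u)/R_j$ for a common number $\bar u$. Indeed, $\bar u=0$ if $\widehat c$ is a data point, and $\bar u=\sum_j a_j/\sum_j R_j^{-1}$ otherwise. One of the two numerators has absolute value at least $3/4$, so $n/\|q\|=O_p(1)$.

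*Step 4: $\nu\to\infty$.* Put $x_j=(Z_j-z)/\varepsilon$. For every continuous $f$ with $f(x)=O(x^{-2})$ at infinity,

$$\frac1{n\varepsilon}\sum_jf(x_j)\to^p\phi(0)\int f.\tag{3.11}$$

To see this, note that by (ii) the counting measure of the points $D_i/\varepsilon$, divided by $n\varepsilon$, converges to $\phi(0)\,dx$ uniformly over subintervals of any bounded interval. The shift $(z-Z_m)/\varepsilon$ is bounded, which gives (3.11) for compactly supported $f$. By (3.8), for large $C$ the indices with $|j-m|>Cn\varepsilon$ contribute $O(1/C)$, which gives the general case.

Now $\varepsilon/R_j\ge(x_j^2+4)^{-1/2}$, and the function $(x^2+4)^{-1/2}$ is bounded but not integrable. Let $k$ be an index maximizing $p_k$. It follows from (3.11) that

$$\frac1n\sum_{j\ne k}R_j^{-1}\to^p\infty.\tag{3.12}$$

Under either form of the optimality condition, $\|\varepsilon\Xi\sum_{j\ne k}(e_j-p)/R_j\|\le1$. Apply (3.1) and keep only the coefficient of $e_k$. This gives $\varepsilon p_k\sum_{j\ne k}R_j^{-1}\le2$, and hence $\|p\|^2\le p_k\to^p0$.

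With probability tending to one, $\widehat c$ is therefore not a data point. Moreover $\rho_j\to^p1$ uniformly in $j$, so $R_j=(1+o_p(1))\,\varepsilon\sqrt{1+x_j^2}$ uniformly. By (3.11),

$$\|a\|^2=(1+o_p(1))\sqrt{\pi/8}\;\frac n\varepsilon,\qquad\sum_jR_j^{-2}=O_p(n/\varepsilon).$$

The $O(n\varepsilon)$ terms omitted from (3.9) are each at most $2/\varepsilon$ in absolute value, so $\sum_ja_j=O_p(n)$. By (3.12),

$$\|q-a\|=\frac{|\sum_ja_j|}{\sum_jR_j^{-1}}\Big(\sum_jR_j^{-2}\Big)^{1/2}=o_p\big(\sqrt{n/\varepsilon}\big).$$

Substitution in (3.3) completes the proof. □

## 4. Reweighting and outliers

Formula (1.3) shows that conventional PCA averages the slopes $\varepsilon\xi_j/Z_j$ with weights $Z_j^2$. SPCA gives the same slopes equal weights. In high dimension, the missing weights can be recovered from the angles between the projected observations.

Let $\delta_{ij}$ be the squared sine of the angle between $X_i$ and $X_j$. Define

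$$\widehat v_j=\operatorname{median}\Big\{\tfrac12|\delta_{ij}+\delta_{jk}-\delta_{ik}|:\ i<k,\ \ i,k\ne j\Big\}.$$

The three-term combination is the device used by Grubbs [15] to separate the error variances of three instruments. *Reweighted SPCA* is (1.1) with $Y_j=X_j$ and $w_j\propto1/\widehat v_j$. It depends only on the vectors $X_j/\|X_j\|$. Its weights are not affine invariant, which allows it to escape Theorem 2.1.

**Theorem 4.1.** *Fix $n\ge n_0\geq 3$ with $\binom{n_0-1}2>\frac12\binom{n-1}2$. Let $X_1,\dots,X_{n_0}$ follow the single spike model. Let the other observations be arbitrary nonzero random vectors with $\theta(X_j)/\varepsilon\to^p\infty$. Then reweighted SPCA satisfies the following.*

- *Its slope differs by $o_p(\varepsilon)$ from that of conventional PCA on $X_1,\dots,X_{n_0}$.*
- *Its effective sample size converges in law to $\chi^2_{n_0}$.*

This covers uncontaminated samples with $n\ge3$. For $n\ge6$ it also covers the model of [3] with one $N(0,d^\beta I)$ outlier, for every $\beta$.

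*Proof.* For distinct $i,j\le n_0$, we have $\xi_i^T\xi_j\to^p0$, and so

$$\delta_{ij}=\|t(X_i)-t(X_j)\|^2+O_p(\varepsilon^4)=\varepsilon^2\big(Z_i^{-2}+Z_j^{-2}+o_p(1)\big).$$

For $i\le n_0<j$, the triangle inequality for angles between lines gives $\delta_{ij}=(1+o_p(1))\sin^2\theta(X_j)$. The pairs with $i,k\le n_0$ form a strict majority in every median. Hence

$$\frac{\varepsilon^2}{\widehat v_j}=\begin{cases}Z_j^2+o_p(1),&j\le n_0,\\ (1+o_p(1))\,\varepsilon^2/\sin^2\theta(X_j),&j>n_0.\end{cases}$$

Each outlier therefore has weight $o_p(1)$ and contributes $O_p(\varepsilon^2/\sin\theta(X_j))=o_p(\varepsilon)$ to $b$. It follows that $\tau\to^p0$ and

$$b=\varepsilon\,\frac{\sum_{j\le n_0}Z_j\xi_j}{\sum_{j\le n_0}Z_j^2}+o_p(\varepsilon).$$

Both assertions follow from (1.2) and (1.3). □

## 5. Multi-spike model

Return to uncontaminated data with known center, and suppose that $\varepsilon_1,\dots,\varepsilon_l\to0$. This holds in the multi-spike model of [3], with spikes $d^{\alpha_1}>d^{\alpha_2}>\cdots$, whenever $\alpha_l>1$.

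Write $x^{>l}$ for the last $d-l$ coordinates of $x$, and likewise for the rows of a matrix. Let $\widehat\mu_l$ be the $l$th sample direction. Then $\|\widehat\mu_l^{>l}\|$ is its distance from the span of $\mu_1,\dots,\mu_l$. In particular it is a lower bound for the sine of its angle with $\mu_l$.

**Theorem 5.1.** *Fix $n\ge l$. For both conventional PCA and SPCA, with a suitable choice of sign,*

$$\widehat\mu_l^{>l}=\frac{X_*^{>l}}{\sqrt{\lambda_lH_{n,l}}}+o_p(\varepsilon_l).$$

*Here $X_*^{>l}=^LX_1^{>l}$, and $H_{n,l}$ is an independent positive variable whose law depends only on $n$, $l$ and the method.*

- *For conventional PCA, $H_{n,l}\sim\chi^2_{n-l+1}$.*
- *For SPCA, $H_{n,1}\sim\chi_1^2$, and $EH_{n,l}\le52\,l+82$ for every $n$.*

The variable $H_{n,l}$ plays the role of the effective sample size. Its mean grows linearly in $n$ for conventional PCA and stays bounded for SPCA.

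*Proof.* Write the $k$th row of $A$ as $\sqrt{\lambda_k}\,z_k^T$, where the $z_k\in\mathbb R^n$ are independent standard Gaussian vectors. For SPCA, let $\Omega_d=\mathrm{diag}(\sqrt{\lambda_1}/\|X_j\|)$, which converges in probability to $\Omega=\mathrm{diag}(1/|Z_j|)$. For conventional PCA, let $\Omega_d=\Omega=I$.

The sample directions are the left singular vectors of $A\Omega_d$. Denote its singular values by $s_k$ and its right singular vectors by $v_k$. Let $r_1,\dots,r_l$ be the Gram–Schmidt residuals of $\Omega z_1,\dots,\Omega z_l$, which are almost surely nonzero.

*The expansion.* For $i\le l$ and $i<k\le n$, removing the first $i$ rows is a perturbation of rank at most $i$. Therefore

$$\lambda_i(z_i^T\Omega_dv_k)^2\le s_k^2\le\|A^{>i}\Omega_d\|_F^2=O_p(\lambda_i\varepsilon_i^2).$$

So the distance from $\Omega z_i$ to the span of $v_1,\dots,v_i$ tends to zero. By induction, with suitable signs, $v_k\to^pr_k/\|r_k\|$ for $k\le l$.

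The vector $\widehat\mu_k$ is proportional to $A\Omega_dv_k$. The $k$th coordinate of the latter is $\sqrt{\lambda_k}(\|r_k\|+o_p(1))$, and its last $d-k$ coordinates have norm $O_p(\sqrt{\lambda_k}\,\varepsilon_k)$. Hence $\|\widehat\mu_k^{>k}\|\to^p0$ for $k\le l$. Orthonormality then gives $\|\widehat\mu_k-\mu_k\|\to^p0$, again by induction. Dividing the last $d-l$ coordinates of $A\Omega_dv_l$ by its $l$th coordinate yields

$$\widehat\mu_l^{>l}=\frac{A^{>l}\Omega r_l}{\sqrt{\lambda_l}\,\|r_l\|^2}+o_p(\varepsilon_l).$$

Since $A^{>l}$ is independent of $z_1,\dots,z_l$, the expansion holds with

$$X_*^{>l}=\frac{A^{>l}\Omega r_l}{\|\Omega r_l\|},\qquad H_{n,l}=\frac{\|r_l\|^4}{\|\Omega r_l\|^2}.$$

For conventional PCA, $H_{n,l}=\|r_l\|^2\sim\chi^2_{n-l+1}$. For SPCA, $H_{n,1}=n^2/\sum_jZ_j^{-2}$. This is $\chi_1^2$ because $Ee^{-s/Z_1^2}=e^{-\sqrt{2s}}$.

*The bound for SPCA with $l\ge2$.* Let $P$ be the projection onto the orthogonal complement of $\Omega z_1,\dots,\Omega z_{l-1}$. The matrix $Q=\Omega P\Omega$ is independent of $z_l$, and

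$$H_{n,l}=\frac{(z_l^TQz_l)^2}{z_l^TQ^2z_l}=^L\frac{(\sum_i\eta_i\zeta_i^2)^2}{\sum_i\eta_i^2\zeta_i^2}.$$

Here $\eta_1\ge\dots\ge\eta_{n-l+1}$ are the positive eigenvalues of $Q$, and the $\zeta_i$ are standard normal variables independent of each other and of $Q$. Let $\omega_1\ge\dots\ge\omega_n$ be the ordered values of $Z_j^{-2}$. The $\eta_i$ are the eigenvalues of the compression of $\Omega^2$ to the range of $P$, so interlacing gives $\omega_{i+l-1}\le\eta_i\le\omega_i$.

Put $r=2l+5$ and $s=r+l-1$. If $n-l+1\le r$, the Cauchy–Schwarz inequality gives $EH_{n,l}\le r$. Otherwise, split the numerator at $r$ to obtain

$$\frac{(\sum_i\eta_i\zeta_i^2)^2}{\sum_i\eta_i^2\zeta_i^2}\le2\sum_{i\le r}\zeta_i^2+\frac{2(\sum_{i>r}\eta_i\zeta_i^2)^2}{\eta_r^2\sum_{i\le r}\zeta_i^2}.$$

Using $E\zeta_i^4=3$, $E(1/\chi_r^2)=1/(r-2)$ and interlacing, we find

$$EH_{n,l}\le2r+\frac6{r-2}\,E\Big(l-1+\sum_{i>s}\frac{\omega_i}{\omega_s}\Big)^2.$$

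The quantile function of $|Z_1|$ is convex and vanishes at zero. In terms of the corresponding uniform order statistics, this gives $\omega_i/\omega_s\le(U_{(s)}/U_{(i)})^2$ for $i>s$. The ratio $U_{(s)}/U_{(i)}$ is $\mathrm{Beta}(s,i-s)$, with fourth moment at most $((s+3)/(i+3))^4$. By Minkowski's inequality, the $L^2$ norm of $\sum_{i>s}\omega_i/\omega_s$ is at most

$$(s+3)^2\sum_{i>s}(i+3)^{-2}\le s+3.$$

Consequently $EH_{n,l}\le2r+6(4l+6)^2/(2l+3)=52\,l+82$. □

## 6. Discussion

The loss described here comes from the observations nearest the center. Their directions are the noisiest, and projection onto the sphere gives them the same weight as all the others. The closest of $n$ scores is at distance of order $1/n$ from the center. Its slope grows with $n$ just fast enough to cancel the benefit of averaging, until $1/n$ reaches the noise level $\varepsilon$.

The effect requires a first eigenvalue that carries most of the total variance. In the single spike model, this is also the regime in which SPCA is consistent for fixed $n$. Methods that shrink long observations without stretching short ones, such as those of Raymaekers and Rousseeuw [16] and Han, Kim and Jung [17], do not create these large weights. Theorem 4.1 shows that in high dimension the lengths are not even needed to attain the accuracy of conventional PCA.

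Several questions remain. For pairwise differences, Theorem 2.1 gives the one-observation law when $n^2\varepsilon\to0$, but we have not determined the transition beyond that range. Section 3 assumes uncontaminated data, while Sections 4 and 5 assume a known center and fixed $n$. The constants in Theorem 5.1 have not been optimized, and the value of $\sup_nEH_{n,l}$ for $l\ge2$ is left open.

## References

[1] Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. and Cohen, K. L. (1999). Robust principal component analysis for functional data. *Test* **8**.

[2] Marden, J. I. (1999). Some robust estimates of principal components. *Statistics & Probability Letters* **43**.

[3] Zhou, Y.-H. and Marron, J. S. (2015). High dimension low sample size asymptotics of robust PCA. *Electronic Journal of Statistics* **9**.

[4] Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. *The Annals of Statistics* **37**.

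[5] Magyar, A. F. and Tyler, D. E. (2014). The asymptotic inadmissibility of the spatial sign covariance matrix for elliptically symmetric distributions. *Biometrika* **101**.

[6] Han, F. and Liu, H. (2018). ECA: High-dimensional elliptical component analysis in non-Gaussian distributions. *Journal of the American Statistical Association* **113**.

[7] Cen, Z., Yan, H. and Cho, H. (2026). Divide-and-conquer is tail- and anomaly-robust: Factor model estimation without moment constraints. arXiv:2611.10358.

[8] Dürre, A., Vogel, D. and Tyler, D. E. (2014). The spatial sign covariance matrix with unknown location. *Journal of Multivariate Analysis* **130**.

[9] Pitman, E. J. G. and Williams, E. J. (1967). Cauchy-distributed functions of Cauchy variates. *The Annals of Mathematical Statistics* **38**.

[10] Pillai, N. S. and Meng, X.-L. (2016). An unexpected encounter with Cauchy and Lévy. *The Annals of Statistics* **44**.

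[11] Pillai, N. S. (2016). Ratios and Cauchy distribution. arXiv:1602.08181.

[12] Liu, T. (2026). Universal beta incidence angles: Cauchy rigidity and infinite arrangements. arXiv:2609.00603.

[13] Jung, S., Sen, A. and Marron, J. S. (2012). Boundary behavior in high dimension, low sample size asymptotics of PCA. *Journal of Multivariate Analysis* **109**.

[14] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I. North-Holland.

[15] Grubbs, F. E. (1948). On estimating precision of measuring instruments and product variability. *Journal of the American Statistical Association* **43**.

[16] Raymaekers, J. and Rousseeuw, P. J. (2019). A generalized spatial sign covariance matrix. *Journal of Multivariate Analysis* **171**.

[17] Han, S., Kim, K. and Jung, S. (2025). Subspace recovery in winsorized PCA: Insights into accuracy and robustness. arXiv:2502.16391.
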